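\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\defi}{\mathrm{def}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Gr}{\mathrm{Gr}}

\begin{document}
\title{Dominance of Exponential Schedules and Subset Queries\\ in Multiproblem Solving}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study deterministic schedules of contract algorithms for $n$ problems on $m$ identical processors, when an interrupted system is judged by several of its answers at once. We show that on one processor every schedule is dominated by a single exponential round-robin schedule, simultaneously under all continuous, symmetric, monotone and quasi-concave criteria of the completed lengths relative to the elapsed time. On $m\le n$ processors the same holds for all such criteria that depend only on the $n-m+1$ worst-served problems. For power means of the completed lengths, we prove that exponential schedules are optimal for all $n$ and $m$.

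We apply our technique to two questions of Angelopoulos and L\'opez-Ortiz: the optimal {\em deficiency}, and its extension to queries for any $k$ of the $n$ problems. On one processor we find the exact optimum for every $k$; in particular, the optimal deficiency is $(n+1)^{(n+1)/n}/n$. On $m$ processors we find it up to a factor $1+o(1)$ as $n/m\to\infty$, and exactly when $m$ divides $k$, $k$ divides $n+1$ and $n-k\ge 3(m-1)$. In the latter case, if $k>m\ge2$, no exponential schedule is optimal.
\bigskip

\noindent
{\bf Keywords}: Anytime computation; contract algorithms; deficiency; subset queries; majorization; lower bounds.
\end{abstract}

\section{Introduction}

A system that deliberates in real time seldom knows when its conclusions will be needed. Yet many of the procedures it relies on are {\em contract algorithms}, which are told their running time in advance and are useless if stopped early. Russell and Zilberstein~\cite{RZ} observed that such a procedure can be made {\em interruptible} by running it repeatedly with growing time budgets. With $n$ problems and $m$ processors this becomes a scheduling task. One must choose the length, the problem and the processor of each run, or {\em contract}, knowing that an interruption will be answered, for each problem, by its longest completed contract.

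What the system has achieved at time $t$ is thus a vector of $n$ lengths. The classical {\em acceleration ratio} compares $t$ to the smallest entry of this vector. Angelopoulos and L\'opez-Ortiz~\cite{AL} argued that this is the wrong comparison when all $n$ answers are used. They introduced the {\em deficiency}, which compares $t$ to the least time in which the $m$ processors could have produced the same $n$ answers. There are many other reasonable choices: a user may need any $k$ of the answers, may care about their average quality, or may ask for several guarantees together.

The standard design is the {\em exponential} schedule, which serves problems and processors in turn with lengths $1,b,b^2,\ldots$. It is optimal for the acceleration ratio. In this paper we ask how far its optimality depends on that choice of measure.

\paragraph*{Related work}
The optimal acceleration ratio was found for one processor by Zilberstein {\em et al.}~\cite{ZCC} and for one problem by Bernstein {\em et al.}~\cite{BPZF}. For general $n$ and $m$, Bernstein {\em et al.}~\cite{BFZ} showed that an exponential schedule is the best cyclic schedule, and L\'opez-Ortiz {\em et al.}~\cite{LAH} showed that it is the best of all. Kupavskii and Welzl~\cite{KW} proved the analogous statement for faulty robots that search on rays. Recently, Guo {\em et al.}~\cite{Guo} studied the optimality of exponential schedules when the ratio is averaged over the interruption time and the queried problem. Our guarantees hold for every interruption time.

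Less is known for the deficiency, even on one processor. The best exponential schedule achieves $(n+1)^{(n+1)/n}/n$. Optimality on one processor was announced in the conference version of~\cite{AL}, but for $n\ge2$ the full version proves it only among round-robin schedules and leaves the general case open. The unrestricted lower bounds in~\cite{AL} are $(n+1)/n$ and, for $n=2$, the value $2.115$, against an upper bound of $2.598$. The same paper asks what happens when a subset of the problems is queried.

The usual tool for such lower bounds is the theorem of Gal~\cite{Gal}, see also~\cite{Sch}, which applies to certain fixed functionals of the sequence of lengths. The obstacle here is that a new contract need not be the longest so far. It may enter anywhere in the ranking of the completed contracts, so the terms that a measure adds up depend on the schedule itself.

\paragraph*{Contribution}
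Our main result is a dominance theorem (Theorem~\ref{thm:dominance}). For every schedule on one processor there is {\em one} exponential schedule that is at least as good under {\em every} continuous, symmetric, nondecreasing and quasi-concave criterion of the completed lengths divided by the time. The search for a schedule that meets any number of such guarantees thus reduces to the choice of the base $b$. On $m\le n$ processors the theorem holds for the criteria that disregard the $m-1$ best-served problems. For each power mean of the $n$ lengths, including the arithmetic, geometric and harmonic means, we prove by a different argument that an exponential schedule is optimal with no restriction on $n$ and $m$ (Theorem~\ref{thm:means}). The theorem of~\cite{LAH} is the case of exponent $-\infty$.

We also study the deficiency when any $k$ of the problems may be queried (Theorem~\ref{thm:subset}). Let
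\begin{equation}
\rho=1+\frac{n-k+1}{m\lceil k/m\rceil}\qquad\text{and}\qquad \Gamma(\rho)=\frac{\rho^\rho}{(\rho-1)^{\rho-1}} .
\label{eq:rho}
\end{equation}
For $m=1$ the optimum is exactly $\Gamma(\rho)$ for all $k$ and $n$, which settles both questions of~\cite{AL} on one processor. For general $m$, the value $\Gamma(\rho)$ is a lower bound whenever $n-k\ge3(m-1)$, and it is asymptotically the optimum as $n/m\to\infty$. It is attained when $m$ divides $k$ and $k$ divides $n+1$, but not by an exponential schedule if $k>m\ge2$.

Section~\ref{sec:defs} defines the measures, Section~\ref{sec:upper} presents the schedules, and Section~\ref{sec:lower} contains the lower bounds. The main new idea is to charge a contract that enters low in the ranking against an earlier and longer one. That the schedule could afford the longer contract limits what the shorter one can contribute.

\section{Problem formulation and performance measures}
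\label{sec:defs}

A schedule gives each processor a sequence of contracts of positive length, each for one of the $n$ problems. Idle time is allowed, and finitely many contracts finish in any bounded interval. As in~\cite{AL}, interruptions occur only once every problem has a completed contract, and we assume that this eventually happens. For an interruption $t$, take the longest completed contract of each problem, and denote these lengths, {\em in sorted order}, by
\[
l(t)=(l_1(t),\ldots,l_n(t)),\qquad l_1(t)\ge\cdots\ge l_n(t).
\]

Let $\OPT(S)$ be the minimum makespan of a collection $S$ of jobs on $m$ processors. By Corollary~1 of~\cite{AL}, the deficiency at time $t$ is $t/\OPT(l(t))$. This is the largest factor by which an offline solution can lengthen all $n$ contracts and still finish by time $t$. For subset queries we apply the same definition to the queried problems. The worst query of size $k$ consists of the $k$ worst-served problems, which leads to the following measure.

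\begin{definition}
For $1\le k\le n$, the {\em $k$-deficiency} of a schedule $X$ is
\[
\defi_k(X)=\sup_t\ \frac{t}{\OPT(l_{n-k+1}(t),\ldots,l_n(t))}.
\]
\end{definition}

Thus $\defi_1$ is the acceleration ratio and $\defi_n$ is the deficiency. The next definition describes a user who treats all problems alike, prefers longer contracts, and does not object to a more even allocation.

\begin{definition}
A {\em criterion of order $k$} is a function $U:[0,1]^k\to\mathbb R$ that is continuous, symmetric, nondecreasing in each coordinate, and quasi-concave (all sets $\{U\ge c\}$ are convex). The {\em value} of $X$ under $U$ is
\[
\val_U(X)=\inf_t\ U\big(l_n(t)/t,\ldots,l_{n-k+1}(t)/t\big).
\]
\end{definition}

Examples are the sum of the $j$ smallest coordinates, the product of the coordinates, and $\sum_j\varphi(y_j)$ for any continuous, concave and nondecreasing $\varphi$. Larger values are better.

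The exponential schedule $E_b$, for $b>1$, runs contract $i=0,1,\ldots$ with length $b^i$ for problem $i\bmod n$ on processor $i \bmod m$, without idle time. Throughout the paper we write $q=1/b$. Contract $i$ finishes at time $G_i=b^i+b^{i-m}+\cdots+b^{i\bmod m}$. These times increase with $i$, and $G_i/b^i$ tends to $1/(1-q^m)$ from below. For $i\ge n$ and $G_{i-1}\le t<G_i$ we have $l_j(t)=b^{i-j}$. Hence
\begin{equation}
l_j(t)/t\ \ge\ v_j(b):=(1-q^m)\,q^j\qquad(1\le j\le n),
\label{eq:profile}
\end{equation}
and $l(t)/t$ tends to $v(b)$ along interruptions that occur right before completions. In particular, $\val_U(E_b)=U(v_n(b),\ldots,v_{n-k+1}(b))$.

Call $f$ an {\em aggregate} if it is a continuous nondecreasing function of sorted nonnegative $n$-vectors, homogeneous of degree one and positive on positive vectors. By~\eqref{eq:profile}, the schedule $E_b$ has $\sup_t t/f(l(t))=1/f(v(b))$. The best ratio of an exponential schedule is therefore
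\[
C_f=\min_{b>1}\ \frac1{f(v(b))}.
\]
The minimum exists because $v(b)\to0$ as $b\to1$ and as $b\to\infty$.

For an arbitrary schedule, number the contracts $1,2,\ldots$ by finish time, breaking ties arbitrarily. Let $x_i$ be the length of contract $i$ and $\tau_i$ its finish time. Let $z^i_1\ge z^i_2\ge\cdots$ be the lengths $x_1,\ldots,x_i$ in sorted order, followed by zeros, and let $z^i=(z^i_1,\ldots,z^i_n)$.

\begin{lemma}
\label{lem:normal}
Let $f$ be an aggregate, and suppose that some schedule has $\limsup_{t\to\infty}t/f(l(t))<C$. Then there is a schedule without idle time in which
\begin{equation}
\tau_i\le C f(z^{i-1})\qquad\text{for all large } i.
\label{eq:feasible}
\end{equation}
The contract lengths of this schedule are unbounded.
\end{lemma}
\begin{proof}
Fill each bounded idle period with one contract, and each unbounded one with unit contracts. This does not decrease $l(t)$. For $t<\tau_i$, the entries of $l(t)$ are the lengths of distinct contracts among the first $i-1$, so $l(t)\le z^{i-1}$ in every coordinate. Letting $t$ increase to $\tau_i$ gives~\eqref{eq:feasible}. Since $\tau_i\to\infty$, the lengths are unbounded.
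\end{proof}

\section{Two schedules for subset queries}
\label{sec:upper}

Fix $k$, put $d=n-k$ and $h=\lceil k/m\rceil$, and let $\rho$ be as in~\eqref{eq:rho}. We will use the elementary facts
\begin{equation}
\max_{0<q<1}q^A(1-q^B)=\frac1{\Gamma(1+A/B)}\quad(A,B>0),\qquad e(x-1)\le\Gamma(x)\le ex\quad(x>1).
\label{eq:gamma}
\end{equation}
As in the analysis of the greedy algorithm in~\cite{AL}, deal the jobs $l_{d+1}\ge\cdots\ge l_n$ to the processors in turn. The first processor receives the largest load, and so
\begin{equation}
\OPT(l_{d+1},\ldots,l_n)\ \le\ \Gr(l):=l_{d+1}+l_{d+1+m}+\cdots+l_{d+1+(h-1)m}.
\label{eq:greedy}
\end{equation}
Since $\Gr(v(b))=q^{d+1}(1-q^{hm})$, we have $C_{\Gr}=\Gamma(\rho)$.

\begin{proposition}
\label{prop:exp}
Some exponential schedule has $k$-deficiency at most
$\min\{\Gamma(\frac{n+m}{k}),\ \Gamma(\rho)+2e\}$.
If $m=1$ or $k\le m$, the best one has $k$-deficiency $\Gamma(\rho)$. If $k>m\ge2$, every exponential schedule has $k$-deficiency larger than $\Gamma(\rho)$.
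\end{proposition}
\begin{proof}
We have $\defi_k(E_b)=1/\OPT(v_{d+1},\ldots,v_n)$, where $v=v(b)$. The makespan is at least the average load, which is
\[
q^{d+1}(1-q^k)\cdot\frac{1+q+\cdots+q^{m-1}}m\ \ge\ q^{d+m}(1-q^k).
\]
With~\eqref{eq:gamma} this gives the first bound. Some processor receives at least $h$ jobs, so the makespan is also at least $hv_n$. This gives the bound
\[
\frac{\Gamma(1+n/m)}h\le\frac{e(n+m)}{hm}=e(\rho-1)+\frac{e(k-1+m)}{hm}\le\Gamma(\rho)+2e .
\]

If $m=1$ or $k\le m$, then~\eqref{eq:greedy} is an equality. If $k>m\ge2$, it is strict at $v$. Indeed, the jobs have distinct lengths and the first processor holds at least two of them. After we exchange the longest jobs of the first two processors, all loads are smaller than $\Gr(v)$.
\end{proof}

The next schedule avoids this loss by choosing lengths that cannot be balanced any further.

\begin{proposition}
\label{prop:stair}
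Suppose that $m$ divides $k$ and $k$ divides $n+1$, so that $\rho=(n+1)/k\ge 2$ is an integer. Let $B=\rho/(\rho-1)$. Let $X$ run contract $i=0,1,\ldots$ with length $B^{\lfloor i/k\rfloor}$ for problem $i\bmod n$ on processor $i\bmod m$, without idle time. Then $\defi_k(X)\le\Gamma(\rho)$.
\end{proposition}
\begin{proof}
Each processor runs $h=k/m$ contracts of each length, and contracts finish in groups of $m$. Suppose that at the interruption $t$ every processor is running its $u$-th contract of length $B^s$, where $1\le u\le h$. Then
\[
t<h\,\frac{B^s-1}{B-1}+uB^s<B^s\big(h(\rho-1)+u\big).
\]
Exactly $sk+(u-1)m$ contracts are complete, and $l(t)$ consists of the last $n$ of them. The first of these has index $(s-\rho)k+(u-1)m+1$. Hence, among the $k$ shortest, $(u-1)m+1$ have length $B^{s-\rho+1}$ and the others have length $B^{s-\rho}$.

In units of $\eta=B^{s-\rho}/(\rho-1)$, these lengths are the integers $\rho$ and $\rho-1$, and their total is $m\big(h(\rho-1)+u-1\big)+1$. In any assignment, some processor thus has load at least $\eta\,(h(\rho-1)+u)$. The ratio at time $t$ is at most $B^s/\eta=(\rho-1)B^\rho=\Gamma(\rho)$.
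\end{proof}

\section{Lower bounds for arbitrary schedules}
\label{sec:lower}

Section~\ref{sec:general} gives a lower bound for weighted sums of the sorted lengths. We derive from it the dominance theorem in Section~\ref{sec:dominance}, and the bound for subset queries in Section~\ref{sec:subset}. Section~\ref{sec:means} treats power means.

\subsection{A general lower bound}
\label{sec:general}

Let $w_1,\ldots,w_n\ge0$ be weights, not all zero, and set $w_j=0$ for $j>n$. Define the aggregate $f_w(l)=\sum_jw_jl_j$ and the polynomial $w(q)=\sum_jw_jq^j$, so that $f_w(v(b))=(1-q^m)w(q)$. For every $b\ge1$, including $b=1$, put
\[
a_j=a_j(b)=\frac1{w(q)}\sum_{i\ge j}w_i\,q^{\,i-j+1}\qquad(j\ge1).
\]
These coefficients are nonnegative and continuous in $b$, they vanish for $j>n$, and
\begin{equation}
a_1=1,\qquad a_{j+1}=b\,a_j-w_j/w(q).
\label{eq:recurrence}
\end{equation}
Let $J=J(b)\ge2$ be the first index with $a_J<1$.

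\begin{definition}
The weights are {\em admissible} if for every $b\ge1$ there is an index $1\le I<J$ such that
\begin{equation}
a_{j+N}\le q^{m-1}a_{I+N}\qquad\text{for all } j\ge J\text{ and }N\ge0.
\label{eq:admissible}
\end{equation}
\end{definition}

\begin{theorem}
\label{thm:general}
If $w$ is admissible, then every schedule has $\limsup_{t\to\infty}t/f_w(l(t))\ge C_{f_w}$.
\end{theorem}

For the rest of this subsection we assume the contrary, and fix a schedule as in Lemma~\ref{lem:normal}, with $f=f_w$ and $C<C_f$. Define
\[
\delta=\delta(b)=\frac{1/C-1/C_f}{w(q)} .
\]
This function is positive and continuous on $[1,\infty)$, and tends to infinity with $b$.

Let $T^i_1\le\cdots\le T^i_m$ be the loads that the first $i$ contracts place on the processors, and let $W_i=x_1+\cdots+x_i$. We use the potential
\[
\Phi_i=\Phi_i(b)=\sum_{j=1}^na_jz^i_j-\sum_{j=1}^mq^jT^i_j .
\]
Its geometric coefficients play the same part as the geometric weights behind Gal's theorem~\cite{Gal}. Write $\Phi_i-\Phi_{i-1}=g_i-c_i$, where the {\em gain} $g_i$ is the increase of the first sum and the {\em cost} $c_i$ is the increase of the second. No sorted load decreases, and their total grows by $x_i$. Hence
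\begin{equation}
q^mx_i\le c_i\le q\,x_i .
\label{eq:cost}
\end{equation}
Let $N_i(s)$ be the number of contracts {\em before} contract $i$ that are longer than $s$. Since $N_i(s)\ge j$ exactly when $z^{i-1}_j>s$, any coefficients $\alpha_j$ satisfy
\begin{equation}
\sum_j\alpha_jz^{i-1}_j=\int_0^\infty\ \sum_{j\le N_i(s)}\alpha_j\ ds .
\label{eq:layers}
\end{equation}
Contract $i$ raises the count by one at the levels $s<x_i$, and so
\begin{equation}
g_i=\int_0^{x_i}a_{N_i(s)+1}\,ds .
\label{eq:gain}
\end{equation}
For given $b$, call a contract {\em leading} if at most $J-2$ earlier contracts are at least as long, and {\em trailing} otherwise.

\begin{lemma}
\label{lem:leading}
For all large $i$, if contract $i$ is leading, then $g_i-c_i\le(b-1)\Phi_{i-1}-\delta\tau_i$.
\end{lemma}
\begin{proof}
For $s\ge x_i$ we have $N_i(s)+1<J$, and hence $a_{N_i(s)+1}\ge1$. Moreover, $a_{N+1}-1=\sum_{j\le N}(a_{j+1}-a_j)$. From~\eqref{eq:gain}, \eqref{eq:layers} and~\eqref{eq:recurrence} we obtain
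\begin{equation}
g_i\le x_i+\int_0^\infty(a_{N_i(s)+1}-1)\,ds=x_i+(b-1)\sum_ja_jz^{i-1}_j-\frac{f(z^{i-1})}{w(q)} .
\label{eq:lead1}
\end{equation}

There is no idle time, so contract $i$ changes one load from $\tau_i-x_i$ to $\tau_i$, and $T^i_m=\tau_i$. Thus $(\tau_i-x_i,T^i_1,\ldots,T^i_{m-1})$ is a permutation of $(T^{i-1}_1,\ldots,T^{i-1}_m)$. The rearrangement inequality, with the nonincreasing weights $1,q,\ldots,q^{m-1}$, gives
\[
\tau_i-x_i+\sum_{j=1}^{m-1}q^jT^i_j\ \ge\ \sum_{j=1}^mq^{j-1}T^{i-1}_j ,
\]
which is equivalent to
\begin{equation}
c_i\ge x_i+(b-1)\sum_jq^jT^{i-1}_j-(1-q^m)\tau_i .
\label{eq:lead2}
\end{equation}
Subtract~\eqref{eq:lead2} from~\eqref{eq:lead1}. The lemma follows because $f(z^{i-1})\ge\tau_i/C$ by~\eqref{eq:feasible}, and $(1-q^m)w(q)\le1/C_f$ by the definition of $C_f$.
\end{proof}

This argument does not apply to trailing contracts. The next lemma bounds the gain of each of them by that of a leading contract in its past.

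\begin{lemma}
\label{lem:improve}
Fix $b\ge1$, and suppose that $\Phi_i\le0$ for all large $i$. Then
\begin{equation}
g_i\le(q-\delta)\,x_i\qquad\text{for all large leading } i,
\label{eq:smallgain}
\end{equation}
and $\limsup_i\Phi_i/W_i\le-\varepsilon$, where $\varepsilon=\varepsilon(b)=q^{m-1}\min\{\delta,q\}$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:leading} and $x_i\le\tau_i$, there is $i_0$ such that $g_i-c_i\le-\delta x_i$ for every leading $i>i_0$. With~\eqref{eq:cost}, this gives~\eqref{eq:smallgain} for $i>i_0$. Since $W_i\to\infty$, it remains to show that $g_i-c_i\le-\varepsilon x_i$ for all large trailing $i$.

Suppose first that $x_i\le\tau_{i_0}$. The lengths are unbounded, so if $i$ is large, then at least $n$ earlier contracts are longer than $\tau_{i_0}$. In this case $g_i=0$ and $c_i\ge q^mx_i\ge\varepsilon x_i$.

Suppose next that $x_i>\tau_{i_0}$, and let $I$ be as in~\eqref{eq:admissible}. At least $J-1\ge I$ contracts before $i$ have length at least $x_i$. Let $i'$ be the $I$-th of them in order of completion. It is leading, since at most $I-1\le J-2$ earlier contracts are at least as long. Also $i'>i_0$, since $\tau_{i'}\ge x_{i'}>\tau_{i_0}$.

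For $s<x_i$, let $M(s)$ be the number of contracts before $i'$ with length strictly between $s$ and $x_i$. Then
\[
N_{i'}(s)+1=I+M(s)\qquad\text{and}\qquad N_i(s)+1\ge J+M(s).
\]
Hence $a_{N_i(s)+1}\le q^{m-1}a_{N_{i'}(s)+1}$ by~\eqref{eq:admissible}. For $s\ge x_i$ we have $N_{i'}(s)+1\le I<J$, so $a_{N_{i'}(s)+1}\ge1$. Using~\eqref{eq:gain}, then~\eqref{eq:smallgain} for $i'$, and finally $q-\delta\le1$, we obtain
\[
g_i\le q^{m-1}\big(g_{i'}-(x_{i'}-x_i)\big)\le q^{m-1}\big((q-\delta)x_{i'}-(x_{i'}-x_i)\big)\le q^{m-1}(q-\delta)\,x_i .
\]
By~\eqref{eq:cost}, $g_i-c_i\le-q^{m-1}\delta x_i\le-\varepsilon x_i$.
\end{proof}

The conclusion of Lemma~\ref{lem:improve} is stronger than its hypothesis. This allows us to carry the hypothesis continuously from $b=1$ to every $b$.

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Let $L(b)=\limsup_i\Phi_i(b)/W_i$. The numbers $z^i_j/W_i$ and $T^i_j/W_i$ lie in $[0,1]$ and do not depend on $b$, so $L$ is finite and continuous on $[1,\infty)$. By Lemma~\ref{lem:improve},
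\[
\{b\ge1:L(b)<0\}=\{b\ge1:L(b)\le-\varepsilon(b)\}.
\]
Since $\varepsilon$ is continuous, this set is both open and closed in $[1,\infty)$. For $b=1$ all $a_j$ are at most $1$, so $\Phi_i\le W_i-W_i=0$, and Lemma~\ref{lem:improve} shows that the set contains $1$. It is therefore all of $[1,\infty)$.

Consequently~\eqref{eq:smallgain} holds for every $b$. Choose $b$ with $\delta(b)>1$. Infinitely many contracts are longer than all earlier ones, and these are leading. For a late one,~\eqref{eq:smallgain} gives $g_i<0$, which contradicts~\eqref{eq:gain}.
\end{proof}

\subsection{Dominance of exponential schedules}
\label{sec:dominance}

\begin{lemma}
\label{lem:monotone}
If $w_1\le\cdots\le w_n$, $w_n>0$, and $w_j=0$ for all $j<m$, then $w$ is admissible.
\end{lemma}
\begin{proof}
Fix $b\ge1$. By~\eqref{eq:recurrence}, $a_j=b^{j-1}$ for $j\le m$. Thus $J>m$, and we take $I=m$. For $j\le n$ we have $a_j>0$; put
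\[
\kappa_j=\frac{a_{j+1}}{a_j}=b-\frac{w_j}{w(q)\,a_j}.
\]
If $\kappa_j<1$ and $j<n$, then $a_{j+1}<a_j$ and $w_{j+1}\ge w_j$, so $\kappa_{j+1}\le\kappa_j$. Let $P$ be the first index with $\kappa_P<1$, which exists because $\kappa_n=0$. The ratios are at least $1$ before $P$, and they are nonincreasing and smaller than $1$ from $P$ on.

It follows that $J>P$, and that $a_j$ is nonincreasing for $j\ge J$. Hence it suffices to check~\eqref{eq:admissible} for $j=J$ and $J+N\le n$. For $0\le u<N$ we have $\kappa_{J+u}\le\kappa_{m+u}$, whether $m+u<P$ or $m+u\ge P$. Multiplying these inequalities gives $a_{J+N}/a_{m+N}\le a_J/a_m<q^{m-1}$.
\end{proof}

\begin{theorem}
\label{thm:dominance}
Let $1\le k\le n-m+1$. For every schedule $X$ there is a base $b>1$ such that
\[
\val_U(X)\le\val_U(E_b)\qquad\text{for all criteria $U$ of order $k$.}
\]
In particular, on one processor this holds for all criteria of the $n$ completed lengths.
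\end{theorem}
\begin{proof}
Let $y(t)=(l_n(t),\ldots,l_{n-k+1}(t))/t$. Let $\Omega$ be the set of limit points of $y(t)$ as $t\to\infty$, and let $H$ be its convex hull. Both sets are compact, and their vectors have nondecreasing coordinates. Define the linear map $\Lambda$ by $\Lambda_j(y)=y_1+\cdots+y_j$ for $1\le j\le k$. The corresponding partial sums for an exponential schedule are
\[
\lambda_j(q)=(1-q^m)(q^n+q^{n-1}+\cdots+q^{n-j+1}).
\]
When this product is expanded, every negative term of exponent at most $n$ cancels. The remaining positive terms have exponents at most $n$, and the remaining negative terms have exponents larger than $n$. Thus {\em every $\lambda_j$ is a concave function of the same variable $q^n\in[0,1]$}. It follows that the closed set
\[
D=\{u\in\mathbb R^k:\ u\le\lambda(q)\text{ for some }q\in[0,1]\}
\]
is convex.

We claim that $\Lambda(H)$ meets $D$. Otherwise there is $\mu\ne0$ with $\min_{y\in H}\mu\cdot\Lambda(y)>\sup_{u\in D}\mu\cdot u$. We have $\mu\ge0$, because $D$ is closed under decreasing a coordinate. Put $w_{n+1-j}=\mu_j+\cdots+\mu_k$ for $1\le j\le k$, and $w_j=0$ for $j\le n-k$. These weights are admissible by Lemma~\ref{lem:monotone}. Furthermore, $\mu\cdot\Lambda(y(t))=f_w(l(t))/t$ and $\mu\cdot\lambda(q)=(1-q^m)w(q)$. So $\liminf_t f_w(l(t))/t>1/C_{f_w}$, contrary to Theorem~\ref{thm:general}.

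Hence there are $y\in H$ and $q\in[0,1]$ with $\Lambda(y)\le\lambda(q)$. If $q\in\{0,1\}$, then $y=0$, so we may assume that $0<q<1$. Let $b=1/q$ and $u=(v_n(b),\ldots,v_{n-k+1}(b))$, so that $\Lambda(y)\le\Lambda(u)$.

By a standard fact on weak majorization~\cite{MOA}, $u\ge y'$ for some convex combination $y'$ of permutations of $y$. To see this, suppose that it fails. Separation then gives $c\ge0$ such that $c\cdot u$ is smaller than the inner product of $c$ with every permutation of $y$. But if $c^\downarrow$ is $c$ in nonincreasing order, then rearrangement and summation by parts give $c\cdot u\ge c^\downarrow\cdot u\ge c^\downarrow\cdot y$, a contradiction.

Now let $U$ be any criterion of order $k$. Then
\[
\val_U(E_b)=U(u)\ \ge\ U(y')\ \ge\ U(y)\ \ge\ \min_\Omega U\ \ge\ \val_U(X).
\]
The four inequalities use, in order, monotonicity, symmetry with quasi-concavity, quasi-concavity, and continuity.
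\end{proof}

On one processor, $1/\defi_k$ is the value under the sum of the $k$ smallest coordinates, which is a criterion of order $n$. We therefore obtain the complete trade-off between the acceleration ratio, the deficiency, and all measures in between.

\begin{corollary}
\label{cor:single}
Let $m=1$. There is a schedule with $\defi_k\le D_k$ for all $k=1,\ldots,n$ if and only if some $b>1$ satisfies $b^{n+1}/(b^k-1)\le D_k$ for all $k$. In particular, the optimal deficiency is $(n+1)^{(n+1)/n}/n$.
\end{corollary}

\subsection{Subset queries on $m$ processors}
\label{sec:subset}

For $m\ge2$ the makespan is in general not quasi-concave. We apply Theorem~\ref{thm:general} to its upper bound $\Gr$ instead. Recall that $d=n-k$ and $h=\lceil k/m\rceil$.

\begin{lemma}
\label{lem:comb}
If $k\le m$ or $d\ge3(m-1)$, then the weights of $\Gr$ are admissible.
\end{lemma}
\begin{proof}
Fix $b\ge1$. We have $a_j=b^{j-1}$ for $j\le d+1$, so $J>d+1$. If $k\le m$, then $a_j=0$ for $j>d+1$, and~\eqref{eq:admissible} holds with $I=1$.

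Otherwise take $I=d+2-m$, so that $2m-1\le I<J$. Let $\sigma_i=1+q^m+\cdots+q^{(i-1)m}$ for $i\ge1$, and $\sigma_i=0$ for $i\le0$. Since $w(q)=q^{d+1}\sigma_h$, the definition of $a_j$ gives
\begin{equation}
a_{I+um+s}=b^{\,I-1+s}\,\frac{\sigma_{h-u}}{\sigma_h}\qquad(u\ge0,\ 0\le s<m).
\label{eq:comb}
\end{equation}
Put $u=\lfloor(J-I)/m\rfloor$. Then $a_J<1$ implies $\sigma_{h-u}/\sigma_h<q^{I-1}$.

Let $j\ge J$, $N\ge0$ and $u'=\lfloor N/m\rfloor$. The sequence $\sigma_1,\sigma_2,\ldots$ is positive and concave, hence log-concave. Therefore $\sigma_{h-u-u'}\,\sigma_h\le\sigma_{h-u}\,\sigma_{h-u'}$; if $h-u-u'\le0$ this is trivial. Since $j+N\ge I+(u+u')m$, two applications of~\eqref{eq:comb} give
\[
a_{j+N}\le b^{\,I+m-2}\,\frac{\sigma_{h-u-u'}}{\sigma_h}
\le b^{\,m-1}\,\frac{\sigma_{h-u'}}{\sigma_h}
\le b^{\,m-I}a_{I+N}\le q^{m-1}a_{I+N}.\qedhere
\]
\end{proof}

\begin{theorem}
\label{thm:subset}
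Let $\defi^*_k$ be the infimum of $\defi_k(X)$ over all schedules for $n$ problems on $m$ processors, and let $\rho$ be as in~\eqref{eq:rho}.
\begin{enumerate}
\item If $m=1$ or $k\le m$, then $\defi^*_k=\Gamma(\rho)$, and an exponential schedule is optimal.
\item If $n-k\ge3(m-1)$, then $\Gamma(\rho)\le\defi^*_k\le\min\{\Gamma(\frac{n+m}k),\ \Gamma(\rho)+2e\}$.
\item If $n-k\ge3(m-1)$, $m$ divides $k$, and $k$ divides $n+1$, then $\defi^*_k=\Gamma(\frac{n+1}k)$. If also $k>m\ge2$, then no exponential schedule is optimal.
\item As $n/m\to\infty$, we have $\defi^*_k=(1+o(1))\,\Gamma(\rho)$, uniformly in $1\le k\le n$.
\end{enumerate}
\end{theorem}
\begin{proof}
In the first three parts,~\eqref{eq:greedy}, Lemma~\ref{lem:comb} and Theorem~\ref{thm:general} give $\defi^*_k\ge C_{\Gr}=\Gamma(\rho)$. Their other claims follow from Propositions~\ref{prop:exp} and~\ref{prop:stair}.

For the upper bound in part 4 we use Proposition~\ref{prop:exp} and $\rho\ge n/(k+m)$. If $k<\sqrt{nm}$, then $\Gamma(\rho)\to\infty$ and the additive term $2e$ is negligible. If $k\ge\sqrt{nm}$, then
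\[
\rho\le\frac{n+m}k\le\Big(1+\frac mn\Big)\Big(1+\frac mk\Big)\rho=(1+o(1))\,\rho .
\]
With $\Gamma(1)=1$, the function $s\mapsto\ln\Gamma(e^s)-s$ is continuous on $[0,\infty)$ and has a finite limit at infinity, so it is uniformly continuous. Hence $\Gamma(\frac{n+m}k)=(1+o(1))\Gamma(\rho)$.

The lower bound in part 4 follows from part 2 unless $n-k<3(m-1)$. In that case $\Gamma(\rho)\to1$, while $\defi_k\ge1$ for every schedule, because the schedule itself has executed the queried contracts by time $t$.
\end{proof}

For example, suppose that a bare majority of the problems is queried, that is, $n=2k-1$. The optimum is then exactly $4$ for every number of processors $m\le k/3$ that divides $k$. Part 3 also shows that, for each $m\ge2$, quasi-concavity cannot be dropped from Theorem~\ref{thm:dominance}.

\subsection{Power means for general $n$ and $m$}
\label{sec:means}

For real $r\ne0$ let $M_r(l)=(\frac1n\sum_jl_j^r)^{1/r}$. Let $M_0$ be the geometric mean and $M_{-\infty}$ the minimum. These are aggregates, once extended by continuity to vectors with zero entries. They express the average quality of all $n$ answers when the quality, or the error, is a power of the running time.

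\begin{theorem}
\label{thm:means}
For all $n$, $m$ and $r\in[-\infty,\infty)$, every schedule has
$\limsup_{t\to\infty}t/M_r(l(t))\ge C_{M_r}$. Thus an exponential schedule minimizes $\sup_t t/M_r(l(t))$.
\end{theorem}

We account for processor time and for the progress of the problems on a logarithmic scale. This device underlies the product potential of~\cite{KW} and is used explicitly in~\cite{Guo}. The additional ingredient is a concavity property that ties both quantities to the growth of the mean.

\begin{proof}
Suppose first that $r$ is finite and nonzero, and let $s=|r|$. We may replace $M_r$ by its multiple $f(l)=(\sum_jl_j^r)^{1/r}$. For $\xi,\mu\ge0$ define
\[
F(\xi,\mu)=\frac1s\ln\Big(1+C_f^{\,s}\,(1-e^{-\mu})^s\,(1-e^{-s\xi})\Big).
\]
Let $(A,A')=(n,1)$ if $r>0$, and $(A,A')=(1,n)$ if $r<0$. With $b=e^\beta$ we have
\[
f(v(b))^r=(1-e^{-m\beta})^r\,\frac{1-e^{-rn\beta}}{e^{r\beta}-1}.
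\]
For either sign of $r$, the inequality $C_ff(v(b))\le1$ is therefore equivalent to $F(A\beta,m\beta)\le A'\beta$. It holds for all $\beta>0$, with equality at some $\beta^*$.

The functions $u\mapsto\ln(1-\exp(-e^u))$ and $u\mapsto\ln\ln(1+e^u)$ have derivatives $x/(e^x-1)$ and $x/((1+x)\ln(1+x))$, where $x=e^u$. Both derivatives are positive and decreasing. By composition, $\ln F$ is a concave function of $(\ln\xi,\ln\mu)$ with positive partial derivatives. At $(A\beta^*,m\beta^*)$ these derivatives add up to $1$, since $\beta^*$ maximizes $\ln F(A\beta,m\beta)-\ln\beta$. Call them $\theta$ and $1-\theta$. The tangent plane at this point and the weighted inequality of arithmetic and geometric means give
\begin{equation}
\frac{F(\xi,\mu)}{A'}\le\Big(\frac\xi A\Big)^{\theta}\Big(\frac\mu m\Big)^{1-\theta}\le\theta\,\frac\xi A+(1-\theta)\,\frac\mu m\qquad(\xi,\mu\ge0).
\label{eq:tangent}
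\end{equation}

Assume that the theorem fails, and take a schedule as in Lemma~\ref{lem:normal} with $C<C_f$. Write $f_i=f(z^i)$. Choose $i_0\ge n$ so that~\eqref{eq:feasible} holds for $i>i_0$ and every processor runs one of the first $i_0$ contracts. For $i>i_0$ let $y_i=\min\{x_i,z^{i-1}_n\}$. Then $z^i$ arises from $z^{i-1}$ by inserting $x_i$ and removing $y_i$. Define the nonnegative numbers
\[
\gamma_i=\ln\frac{f_i}{f_{i-1}},\qquad \xi_i=\ln\frac{x_i}{y_i},\qquad \mu_i=-\ln\Big(1-\frac{x_i}{C_ff_{i-1}}\Big).
\]
The last is well defined because $x_i\le\tau_i<C_ff_{i-1}$. The identity $f_i^r-f_{i-1}^r=x_i^r-y_i^r$ becomes
\[
e^{r\gamma_i}-1=C_f^{\,r}\,(1-e^{-\mu_i})^r\,(1-e^{-r\xi_i}).
\]
This says that $\gamma_i=F(\xi_i,\mu_i)$ if $r>0$, and that $\xi_i=F(\gamma_i,\mu_i)$ if $r<0$.

We now sum over $i_0<i\le N$, and put $S=\ln f_N$, which tends to infinity with $N$. First, $\sum\gamma_i=S+O(1)$. Second, $\sum\xi_i=\sum_{j\le n}\ln z^N_j+O(1)$. This is at most $nS+O(1)$ if $r>0$, since then $z^N_j\le f_N$. It is at least $nS-O(1)$ if $r<0$, since then $z^N_j\ge f_N$. Third, by~\eqref{eq:feasible} and the convexity of $u\mapsto-\ln(1-u)$,
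\[
\mu_i\le-\ln\Big(1-\frac C{C_f}\cdot\frac{x_i}{\tau_i}\Big)\le\frac C{C_f}\,\ln\frac{\tau_i}{\tau_i-x_i}.
\]
The last logarithms telescope on each processor, and $\ln\tau_N\le S+O(1)$. So $\sum\mu_i\le(C/C_f)\,mS+O(1)$. For either sign of $r$, summing~\eqref{eq:tangent} now gives
\[
S\le\theta S+(1-\theta)\,\frac C{C_f}\,S+O(1),
\]
which is false for large $N$.

Finally, let $r\in\{0,-\infty\}$, and let $r'$ decrease to $r$ through finite nonzero values. Since $M_r\le M_{r'}$, every schedule has $\limsup_t t/M_r(l(t))\ge C_{M_{r'}}$. As functions of $q\in[0,1]$, the means $M_{r'}(v)$ are continuous and decrease to the continuous function $M_r(v)$. The convergence is uniform by Dini's theorem, so $C_{M_{r'}}\to C_{M_r}$.
\end{proof}

\section{Conclusion}

On one processor, the optimality of exponential schedules is not a feature of any particular measure. Whatever guarantees a schedule offers under continuous, symmetric, monotone and quasi-concave criteria, one exponential schedule offers all of them. This determines the optimal deficiency, the optimum for subset queries of every size, and the trade-offs between them. On several processors, exponential schedules remain dominant under such criteria of the $n-m+1$ worst-served problems, and optimal for each power mean. They can be strictly suboptimal against the makespan benchmark.

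We leave two questions open. The first is whether Theorem~\ref{thm:dominance} holds for $k>n-m+1$. The restriction pays for the factor $q^{m-1}$ between the two sides of~\eqref{eq:cost}, and Theorem~\ref{thm:means} suggests that it may be unnecessary. The second is the exact $k$-deficiency for $k>m\ge2$ outside part 3 of Theorem~\ref{thm:subset}, and in particular for $k=n$. Proposition~\ref{prop:stair} suggests that the answer depends on arithmetic properties of the parameters.

\begin{thebibliography}{99}

\bibitem{AL}
S.~Angelopoulos and A.~L\'opez-Ortiz.
Interruptible algorithms for multiproblem solving.
arXiv:1810.11291, 2018. Conference version in {\em Proc.\ IJCAI}, 2009.

\bibitem{BFZ}
D.~S. Bernstein, L.~Finkelstein, and S.~Zilberstein.
Contract algorithms and robots on rays: Unifying two scheduling problems.
In {\em Proc.\ IJCAI}, pages 1211--1217, 2003.

\bibitem{BPZF}
D.~S. Bernstein, T.~J. Perkins, S.~Zilberstein, and L.~Finkelstein.
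Scheduling contract algorithms on multiple processors.
In {\em Proc.\ AAAI}, 2002.

\bibitem{Gal}
S.~Gal.
{\em Search Games}. Academic Press, 1980.

\bibitem{Guo}
B.~Guo, J.~Wu, I.~Liu, C.~Wu, L.~Ning, and S.~M. Yiu.
Are exponential schedules best on average?
arXiv:2605.09781, 2026.

\bibitem{KW}
A.~Kupavskii and E.~Welzl.
Lower bounds for searching robots, some faulty.
arXiv:1707.05077, 2017.

\bibitem{LAH}
A.~L\'opez-Ortiz, S.~Angelopoulos, and A.~M. Hamel.
Optimal scheduling of contract algorithms for anytime problem-solving.
{\em Journal of Artificial Intelligence Research}, 51:533--554, 2014.

\bibitem{MOA}
A.~W. Marshall, I.~Olkin, and B.~C. Arnold.
{\em Inequalities: Theory of Majorization and Its Applications}. Springer, second edition, 2011.

\bibitem{RZ}
S.~J. Russell and S.~Zilberstein.
Composing real-time systems.
In {\em Proc.\ IJCAI}, 1991.

\bibitem{Sch}
S.~Schuierer.
Lower bounds in on-line geometric searching.
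{\em Computational Geometry}, 18:37--53, 2001.

\bibitem{ZCC}
S.~Zilberstein, F.~Charpillet, and P.~Chassaing.
Optimal sequencing of contract algorithms.
{\em Annals of Mathematics and Artificial Intelligence}, 39:1--18, 2003.

\end{thebibliography}

\end{document}
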